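\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\bPhi}{\mathbf \Phi}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Sp}{Sp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Infinite-horizon System Level Synthesis by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level synthesis turns locality and delay requirements into linear constraints on the closed loop. Kjellqvist and Yu gave a state-space solution to the resulting infinite-horizon linear-quadratic state-feedback problem. This work proves their theorem, in corrected form, from two facts about orthogonal projections, without eliminating constraints or invoking Riccati theory. The proof covers every feasible problem with positive definite weights and eventually constant sparsity patterns. Our gains come from an inverse Riccati recursion. Up to misprints, they agree with the original gains on admissible states whenever the original elimination step is valid and its Riccati equation is solvable. A three-node example shows that feasibility alone is not enough for the original formulas.
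\end{abstract}

\section{INTRODUCTION}

Controllers for large networks must work with delayed and local information. System Level Synthesis (SLS) \cite{wang2019,anderson2019} expresses these requirements as sparsity constraints on the closed-loop maps. For state feedback with quadratic cost, the design then splits into one problem per column \cite{wang2018}. Each column problem is infinite-dimensional, and it is usually truncated to a finite impulse response.

Yu, Wang and Anderson \cite{yu2021} avoided the truncation for static patterns, under a rank assumption on the actuation of boundary states. Kjellqvist and Yu \cite[Theorem~3]{ky2022} extended the solution to communication delays. Their proof, the only one we know, parameterizes the admissible inputs by a pseudoinverse and a null-space basis. This produces a time-varying regulator problem with cross terms. Its tail is handed to \cite{yu2021}, which performs its own elimination and then relies on the theory of stabilizing Riccati solutions. Dynamic programming joins the two parts.

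Most of this work is caused by the choice of unknown. A constrained cost-to-go is infinite outside a subspace, so the constraints have to be removed before it can be written as a matrix. Its inverse is simply a singular positive semidefinite matrix, whose range is that subspace.

The tools we use to exploit this are known. Optimal control as a least-norm problem is classical \cite{luenberger1969}. The closest idea is due to Aubin-Frankowski \cite{aubin2021}, who identified the solution of the dual Riccati equation with the reproducing kernel of the space of trajectories, in continuous time and on a finite horizon. Our recursion has the form of a Kalman covariance update with singular noise; see \cite{nikoukhah1992} for singular estimation. Equality-constrained regulators are studied in \cite{ko2007}, and finite-horizon methods without rank assumptions are given in \cite{laine2019,sousa}. The latter two propagate the feasible set separately from the cost.

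\textbf{Contribution.}
(1) We prove the realization theorem of \cite{ky2022} from a single one-step lemma, which serves for both the delay phase and the tail. There is no change of input variable, no cross term and no imported result on regulators. Stability of the realization takes two sentences.
(2) The proof needs only what is assumed in \cite{ky2022}, namely positive definite weights and feasibility. At this generality the gain formulas have to change, because those of \cite{ky2022} can produce an infeasible response.
(3) We recover the original formulas, with misprints corrected, under the conditions that their derivation implicitly uses.
The output-feedback construction of \cite{ky2022} is not treated here.

\textbf{Paper Structure.}
Section~\ref{sec:prelim} states the problem and the two projection facts. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:compare} identifies the gains with those of \cite{ky2022}, and Section~\ref{sec:example} works out the example.

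\textbf{Notation.}
A strictly proper transfer matrix is written $\mathbf G=\sum_{k\ge1}z^{-k}G[k]$, and $\frac1z\R\mathcal H_\infty$ is the set of those that are real rational and stable. The $i$th column of $G$ is $G(:,i)$, its support is $\Sp(G)$, and $e_i$ is the $i$th standard basis vector. We use $\dagger$ for the Moore--Penrose inverse and $*$ for the Hilbert space adjoint. As the target of a map, $\R^n$ always has the Euclidean inner product. A square matrix is Schur if its powers tend to zero.

\section{Preliminaries}\label{sec:prelim}

The plant is
\[
x(t+1)=Ax(t)+Bu(t)+w(t),
\]
with $x(t)\in\R^n$, $u(t)\in\R^m$, and state and input weights $Q\succ0$ and $R\succ0$.

\subsection{System Level Synthesis}

The closed-loop maps from $\mathbf w$ to $\mathbf x$ and $\mathbf u$ that internally stabilizing linear state feedback can achieve are exactly the solutions of
\begin{equation}\label{eq:achievable}
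(zI-A)\bPhi_{xw}-B\bPhi_{uw}=I,\quad \bPhi_{xw},\bPhi_{uw}\in\tfrac1z\R\mathcal H_\infty ,
\end{equation}
see \cite{wang2019}. This motivates the problem below but is not used to solve it.

\subsection{System-level Constraints (SLCs)}

An SLC is a sequence of binary matrices $S[k]$, $k\ge1$. We write $\Phi[k]\in S[k]$ if $\Phi[k]$ vanishes wherever $S[k]$ does.

\begin{definition}[Eventually constant SLCs]\label{def:slc}
Let $d\ge1$. The SLCs $S_x[k]\in\{0,1\}^{n\times n}$ and $S_u[k]\in\{0,1\}^{m\times n}$ are constant after $d$ steps if neither depends on $k$ for $k\ge d+1$.
\end{definition}

This includes the $d$-delayed localization SLCs of \cite{ky2022}, for which $S[k]=\Sp\big(\Sp(A)^{\min(k,d)}\big)$.

\subsection{The State-feedback SLS Problem}

The problem to be solved is
\begin{align}
\min\quad&\left\|\bmat{Q^{1/2}\bPhi_{xw}\\R^{1/2}\bPhi_{uw}}\right\|_{\mathcal H_2}^2 \tag{SF-SLS}\label{eq:sf}\\
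\text{s.t.}\quad&\eqref{eq:achievable},\ \ \Phi_{xw}[k]\in S_x[k],\ \ \Phi_{uw}[k]\in S_u[k],\ \ k\ge1.\nonumber
\end{align}
Fix a column $i$, with kernels $\varphi_x[k]$ and $\varphi_u[k]$. Let $\X[k]\subseteq\R^n$ and $\U[k]\subseteq\R^m$ be the subspaces of vectors supported on $S_x[k](:,i)$ and $S_u[k](:,i)$. Comparing powers of $z$ shows that, apart from membership in $\frac1z\R\mathcal H_\infty$, the constraints on this column are
\begin{equation}\label{eq:column}
\begin{gathered}
\varphi_x[1]=e_i,\quad \varphi_x[k+1]=A\varphi_x[k]+B\varphi_u[k],\\
\varphi_x[k]\in\X[k],\quad \varphi_u[k]\in\U[k].
\end{gathered}
\end{equation}
The objective is the sum of the column costs $\sum_{k\ge1}\big(\varphi_x[k]^\tran Q\varphi_x[k]+\varphi_u[k]^\tran R\varphi_u[k]\big)$.

\subsection{Orthogonal Projections}

We use two textbook facts about a real Hilbert space.

\emph{(F1)} Let $G$ be a bounded linear map into $\R^n$. The equation $Gv=b$ is solvable if and only if $b\in\range GG^*$. Its unique least-norm solution is then $G^*(GG^*)^\dagger b$, with squared norm $b^\tran(GG^*)^\dagger b$. The orthogonal projector onto $\ker G$ is $I-G^*(GG^*)^\dagger G$.

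\emph{(F2)} The orthogonal projectors $\Pi_\ell$ onto a decreasing sequence of closed subspaces converge pointwise to the projector onto their intersection.

The first is the orthogonal decomposition $\ker G\oplus\range G^*$. For the second, $\|\Pi_\ell v-\Pi_hv\|^2=\|\Pi_\ell v\|^2-\|\Pi_hv\|^2$ when $h\ge\ell$, so $\Pi_\ell v$ is Cauchy. Its limit lies in the intersection and differs from $v$ by a vector orthogonal to the intersection.

\section{Optimal Solution by Orthogonal Projection}\label{sec:main}

We keep the column $i$ fixed and mostly omit it from the notation. Let the columns of $J_x[k]$ and $J_u[k]$ be the standard basis vectors that span $\X[k]$ and $\U[k]$. The weights and the constraints enter only through
\begin{align*}
\Sigma_x[k]&=J_x[k]\big(J_x[k]^\tran QJ_x[k]\big)^{-1}J_x[k]^\tran,\\
\Sigma_u[k]&=J_u[k]\big(J_u[k]^\tran RJ_u[k]\big)^{-1}J_u[k]^\tran,
\end{align*}
taken to be zero if the subspace is zero. For diagonal weights, these are $Q^{-1}$ and $R^{-1}$ with the forbidden entries set to zero. Their ranges are $\X[k]$ and $\U[k]$, and for $x\in\X[k]$ and $u\in\U[k]$,
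\begin{equation}\label{eq:adjoint}
x^\tran Q\,\Sigma_x[k]=x^\tran,\qquad u^\tran R\,\Sigma_u[k]=u^\tran .
\end{equation}
In other words, they are the adjoints of the inclusions of $\X[k]$ and $\U[k]$, when these subspaces carry the inner products given by $Q$ and $R$.

\subsection{Derivation of the Recursion}

Let $H$ be the Hilbert space of sequences $\tau=(x_j,u_j)_{j\ge0}$ in $\R^n\times\R^m$ with
\[
\|\tau\|^2=\sum_{j\ge0}\big(x_j^\tran Qx_j+u_j^\tran Ru_j\big)<\infty,
\]
and let $E\tau=x_0$. For a closed subspace $\T\subseteq H$ with projector $\Pi_\T$, let $E_\T$ be the restriction of $E$ to $\T$, and define the $n\times n$ matrix
\[
P_\T=E_\T E_\T^*=E\,\Pi_\T E^*\succeq0 .
\]
By (F1), $\range P_\T$ is the set of initial states that occur in $\T$. Each such state $x$ starts a unique least-norm sequence $\opt(\T,x)\in\T$, whose cost is $x^\tran P_\T^\dagger x$.

Write $(x,u,\tau)$ for the sequence that begins with $(x,u)$ and continues with $\tau$. Putting one admissible step in front of $\T$ gives the closed subspace
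\begin{multline*}
\ext_k\T=\{(x,u,\tau):\ x\in\X[k],\ u\in\U[k],\\ \tau\in\T,\ E\tau=Ax+Bu\}.
\end{multline*}
Its effect on $P_\T$ is described by the map
\[
f_k(P)=\Sigma_x-\Sigma_xA^\tran\big(P+B\Sigma_uB^\tran+A\Sigma_xA^\tran\big)^\dagger A\Sigma_x ,
\]
where $\Sigma_x=\Sigma_x[k]$ and $\Sigma_u=\Sigma_u[k]$.

\begin{lemma}\label{lem:step}
Let $\T\subseteq H$ be a closed subspace, let $\T'=\ext_k\T$, and let $L=(P_\T+B\Sigma_uB^\tran)^\dagger A$. Then $P_{\T'}=f_k(P_\T)$, and for $x\in\range P_{\T'}$,
\[
\opt(\T',x)=\big(x,\ -\Sigma_uB^\tran Lx,\ \opt(\T,P_\T Lx)\big).
\]
\end{lemma}

\begin{proof}
The space $\T'$ is the kernel of $G(x,u,\tau)=Ax+Bu-E\tau$ on the orthogonal sum $\mathcal D=\X[k]\oplus\U[k]\oplus\T\subseteq H$. By \eqref{eq:adjoint},
\[
E_{\mathcal D}^*\lambda=(\Sigma_x\lambda,0,0),\quad G^*\lambda=(\Sigma_xA^\tran\lambda,\Sigma_uB^\tran\lambda,-E_\T^*\lambda).
\]
Hence $E_{\mathcal D}E_{\mathcal D}^*=\Sigma_x$, $GE_{\mathcal D}^*=A\Sigma_x$ and $GG^*=A\Sigma_xA^\tran+B\Sigma_uB^\tran+P_\T$. Now (F1) gives
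\[
P_{\T'}=E_{\mathcal D}\big(I-G^*(GG^*)^\dagger G\big)E_{\mathcal D}^*=f_k(P_\T).
\]
For fixed $x$, the best $(u,\tau)\in\U[k]\oplus\T$ is the least-norm solution of $E\tau-Bu=Ax$. By (F1) it is $u=-\Sigma_uB^\tran Lx$, $\tau=E_\T^*Lx$. This $\tau$ starts at $P_\T Lx$ and is orthogonal to $\ker E_\T$, so it equals $\opt(\T,P_\T Lx)$.
\end{proof}

With $f^\ell$ denoting the $\ell$-fold iterate of $f$, define
\begin{equation}\label{eq:P}
\begin{aligned}
P[k]&=P_\star:=\lim_{\ell\to\infty}f_{d+1}^{\,\ell}\big(\Sigma_x[d+1]\big),&&k\ge d+1,\\
P[k]&=f_k\big(P[k+1]\big),&&k=d,\dots,1,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:gains}
\begin{gathered}
L[k]=\big(P[k+1]+B\Sigma_u[k]B^\tran\big)^\dagger A,\\
\Acl[k]=P[k+1]L[k],\quad K[k]=-\Sigma_u[k]B^\tran L[k].
\end{gathered}
\end{equation}
For $k\ge d+1$ the last two matrices are constant, and we call them $A_\star$ and $K_\star$. We can now state the main result.

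\begin{theorem}\label{thm:main}
Let $Q,R\succ0$, and let the SLCs be constant after $d$ steps. The limit in \eqref{eq:P} exists for every column $i$, and \eqref{eq:sf} is feasible if and only if $e_i\in\range P_i[1]$ for all $i$. In that case the optimal cost is $\sum_ie_i^\tran P_i[1]^\dagger e_i$, and the unique optimal solution has the columns
\begin{equation}\label{eq:realization}
\bmat{\bPhi_{xw}^\star(:,i)\\ \bPhi_{uw}^\star(:,i)}=\bmat{C_{\mathrm{SF}}^i\\K_{\mathrm{SF}}^i}(zI-A_{\mathrm{SF}}^i)^{-1}B_{\mathrm{SF}}^i ,
\end{equation}
where, with \eqref{eq:gains} evaluated for column $i$,
\begin{gather*}
A_{\mathrm{SF}}^i=\bmat{0&&&\\ \Acl[1]&\ddots&&\\ &\ddots&0&\\ &&\Acl[d]&A_\star},\quad
B_{\mathrm{SF}}^i=\bmat{e_i\\0\\\vdots\\0},\\
C_{\mathrm{SF}}^i=\bmat{I&\cdots&I},\quad
K_{\mathrm{SF}}^i=\bmat{K[1]&\cdots&K[d]&K_\star}.
\end{gather*}
Moreover, $A_{\mathrm{SF}}^i$ is Schur.
\end{theorem}

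\begin{proof}
Let $\T[k]$ be the closed subspace of all $\tau\in H$ with $x_{j+1}=Ax_j+Bu_j$, $x_j\in\X[k+j]$ and $u_j\in\U[k+j]$ for every $j\ge0$. Then $\T[k]=\ext_k\T[k+1]$ for all $k$, and $\T[k]=\T[d+1]$ for $k\ge d+1$.

\emph{Recursion.} The subspace $H_0=\{\tau\in H:E\tau\in\X[d+1]\}$ has $P_{H_0}=\Sigma_x[d+1]$ by \eqref{eq:adjoint}. Applying $\ext_{d+1}$ to it $\ell$ times imposes just those constraints of $\T[d+1]$ that involve only $x_0,u_0,\dots,u_{\ell-1},x_\ell$. These subspaces decrease to $\T[d+1]$. By Lemma~\ref{lem:step} and (F2), the limit $P_\star$ exists and equals $P_{\T[d+1]}$. The lemma then gives $P[k]=P_{\T[k]}$ for all $k$. Applied repeatedly, it also shows that for $x\in\range P[k]$ the sequence $\opt(\T[k],x)$ obeys
\begin{equation}\label{eq:trajectory}
x_{j+1}=\Acl[k+j]\,x_j,\qquad u_j=K[k+j]\,x_j .
\end{equation}

\emph{Stability.} For $x\in\range P_\star$, the vectors $A_\star^jx$ are by \eqref{eq:trajectory} the states of an element of $H$, so they tend to zero. Since $A_\star=P_\star L[d+1]$ maps all of $\R^n$ into $\range P_\star$, it is Schur, and so is the block triangular matrix $A_{\mathrm{SF}}^i$.

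\emph{Optimality.} By \eqref{eq:column}, the $i$th column of any feasible pair is an element of $\T[1]$ that starts at $e_i$. So feasibility forces $e_i\in\range P[1]$, and the column costs at least $e_i^\tran P[1]^\dagger e_i$, with equality only for $\opt(\T[1],e_i)$.

Conversely, suppose that the range condition holds for every $i$. The vector $(A_{\mathrm{SF}}^i)^{k-1}B_{\mathrm{SF}}^i$ has $\Acl[k-1]\cdots\Acl[1]e_i$ in block $\min(k,d+1)$ and zeros elsewhere. By \eqref{eq:trajectory}, the impulse response of \eqref{eq:realization} is therefore $\opt(\T[1],e_i)$. These columns satisfy \eqref{eq:column} and lie in $\frac1z\R\mathcal H_\infty$, so they form a feasible pair that attains the bound.
\end{proof}

As in \cite{ky2022}, the synthesis is local: \eqref{eq:P} and the action of \eqref{eq:gains} on $\X[k]$ involve only the columns of $A$ and $B$, and the blocks of $Q$ and $R$, that the patterns permit.

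The limit can also be described algebraically. For $P\succeq0$, the number $\lambda^\tran f_k(P)\lambda$ is the minimum over $\mu$ of
\[
(\lambda-A^\tran\mu)^\tran\Sigma_x(\lambda-A^\tran\mu)+\mu^\tran(P+B\Sigma_uB^\tran)\mu .
\]
Thus $f_k$ is monotone and bounded above by $\Sigma_x[k]$, so every positive semidefinite fixed point of $f_{d+1}$ lies below all the iterates in \eqref{eq:P}. By Lemma~\ref{lem:step}, $P_\star$ is itself a fixed point. It is therefore the largest positive semidefinite solution of $P=f_{d+1}(P)$. Evaluating the pseudoinverses numerically requires rank decisions, and we make no claim about conditioning.

\subsection{Structured Kalman Filters}

For $W,V\succ0$ and an output matrix $C$, the filtering problem in \cite[Section~III-B]{ky2022} minimizes the $\mathcal H_2$ norm of $[\bPhi_{ew}W^{1/2}\ \ \bPhi_{ev}V^{1/2}]$ over $\frac1z\R\mathcal H_\infty$, subject to $\bPhi_{ew}(zI-A)-\bPhi_{ev}C=I$ and delayed localization SLCs. Its transpose is \eqref{eq:sf} with data $(A^\tran,C^\tran,W,V)$ and transposed patterns. Whenever it is feasible, Theorem~\ref{thm:main} solves it row by row.

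\section{Recovering the Original Gains}\label{sec:compare}

The realization \eqref{eq:realization} has the same order and block structure as that of \cite[Theorem~3]{ky2022}. This section, which the proof above does not use, compares the blocks.

Let $M_x[k]$ select the coordinates that vanish on $\X[k]$, and put
\[
F[k]=M_x[k+1]BJ_u[k],\quad \kappa[k]=J_u[k]F[k]^\dagger M_x[k+1]A .
\]
Let the columns of $N[k]$ be a basis of $J_u[k]\ker F[k]$. The elimination step of \cite{ky2022} is valid for all $x\in\X[k]$ exactly when
\begin{equation}\label{eq:range}
M_x[k+1]A\,\X[k]\subseteq\range F[k].
\end{equation}
In that case, the inputs $u\in\U[k]$ with $Ax+Bu\in\X[k+1]$ are precisely $u=-\kappa[k]x+N[k]r$ with $r$ free. Omitting the index $k$ and writing $\tilde X_+=\tilde X[k+1]$, the data and the recursion of \cite{ky2022} are
\begin{gather}
\tilde A=A-B\kappa,\quad \tilde B=BN,\nonumber\\
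\tilde Q=Q+\kappa^\tran R\kappa,\quad \tilde R=N^\tran RN,\quad \tilde Z=-N^\tran R\kappa,\nonumber\\
\tilde K=(\tilde R+\tilde B^\tran\tilde X_+\tilde B)^{-1}(\tilde B^\tran\tilde X_+\tilde A+\tilde Z),\nonumber\\
\tilde X=\tilde Q+\tilde A^\tran\tilde X_+\tilde A-(\tilde B^\tran\tilde X_+\tilde A+\tilde Z)^\tran\tilde K .\label{eq:old}
\end{gather}
Here we have corrected misprints in \cite[(10), (12), (14), (16)]{ky2022}. The term $\kappa x$, the matrix $\tilde Z$ and the feedback $r=-\tilde Kx$ carry minus signs. The matrix $\tilde Z$ belongs in both factors of the Riccati update, with the transposes shown. Finally, $K_{\mathrm{SF}}^i$ must output $u$ rather than $r$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:range} for all $k$. Assume also that \eqref{eq:old} at $k=d+1$ has a stationary solution $\tilde X_\star\succeq0$, at least as an identity of quadratic forms on $\X[d+1]$. Set $\tilde X[k]=\tilde X_\star$ for $k\ge d+1$ and run \eqref{eq:old} backwards. Then, on $\X[k]$,
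\[
\Acl[k]=\tilde A[k]-\tilde B[k]\tilde K[k],\quad K[k]=-\kappa[k]-N[k]\tilde K[k].
\]
If \eqref{eq:sf} is feasible, these blocks therefore give the optimal transfer matrices in \eqref{eq:realization}.
\end{corollary}

\begin{proof}
For $x\in\X[k]$, equation \eqref{eq:old} says that $x^\tran\tilde Xx$ is the minimum of $x^\tran Qx+u^\tran Ru+(Ax+Bu)^\tran\tilde X_+(Ax+Bu)$ over the admissible inputs, attained at $r=-\tilde Kx$. Sum this relation along a trajectory from $x$. Every element of $\T[k]$ that starts at $x$ costs at least $x^\tran\tilde X[k]x$, because its states tend to zero. The feedback trajectory costs at most this much, because $\tilde X_\star\succeq0$. It is therefore $\opt(\T[k],x)$, and comparing its first step with \eqref{eq:trajectory} gives the identities. They suffice for \eqref{eq:realization}, since the $k$th block of the impulse-response state lies in $\X[k]$.
\end{proof}

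\section{Example}\label{sec:example}

Take a chain of three scalar subsystems with
\[
A=\frac14\bmat{1&1&0\\1&1&1\\0&1&1},\qquad B=Q=R=I,
\]
and the $1$-delayed localization SLCs $S_x[k]=S_u[k]=\Sp(A)$. The pair $\bPhi_{xw}=z^{-1}I$, $\bPhi_{uw}=-z^{-1}A$ is feasible, so the stated hypotheses of \cite[Theorem~3]{ky2022} hold. In the first column, the third state and the third input must vanish. The third row of the dynamics then forces the second state to vanish at all times as well.

We first apply \eqref{eq:old}. Here $F[k]=0$, so \eqref{eq:range} fails and $\kappa[k]=0$. The reduced problem is an ordinary regulator that uses the first two inputs and has lost the state constraint. Since $\|A\|\le3/4$, comparison with the zero input gives $I\preceq\tilde X_\star\preceq3I$. This holds whether the regulator is posed on $\R^3$ or, as in \cite{yu2021}, on the two permitted coordinates. Let $Y$ be the leading $2\times2$ block of $\tilde X_\star$, so that $|Y_{12}|\le1\le Y_{11}$. The first step moves the two permitted states to $\frac14(I+Y)^{-1}[1\ \ 1]^\tran$, whose second entry is
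\[
\frac{1+Y_{11}-Y_{12}}{4\det(I+Y)}>0 .
\]
The resulting response is infeasible, even with the misprints corrected.

We now apply Theorem~\ref{thm:main}, with $\Sigma_x=\Sigma_u=\operatorname{diag}(1,1,0)$. The feasible initial states are the multiples of $e_1$, so $P[k]=P_\star=p\,e_1e_1^\tran$ for some $p>0$. The fixed-point equation reads
\[
\frac1p=\frac{17}{16}+\frac1{16(1+p)},\qquad\text{so}\qquad p=\frac{\sqrt{273}-1}{17}.
\]
With $a=p/(4+4p)$, the gains \eqref{eq:gains} give the optimal first column
\[
\varphi_x[k]=a^{k-1}e_1,\qquad \varphi_u[k]=-\frac{a^{k-1}}4\Big(\frac{e_1}{1+p}+e_2\Big),
\]
at cost $1/p$. The implied constraint on the second state appears as a drop in the rank of $P_\star$.

\end{document}
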